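# Exact Bahadur-Kiefer rates for conditional minimum volume sets under 2-strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Nadaraya-Watson estimator of a conditional distribution on $\mathbf R^k$ when the stationary observations are only assumed to mix in pairs. Polonik and Yao (2002) proved uniform consistency under such a condition, but used full strong mixing for their rates. We determine how much of those rates survives. Let $N$ be the effective sample size. Assume bounded responses, smooth dependence on the covariate, bounded joint densities, exponential 2-strong mixing, a regular ellipsoidal level set, and a polynomial bandwidth of at most the usual order. Then the worst-case Bahadur-Kiefer remainder of the empirical minimum volume has exact order $N^{-2/3}(\log N)^{4/3}$ for intervals. For $k\ge2$ the exact order is $N^{-2/(k+2)}$ for ellipsoids and $N^{-4/(3k+3)}$ for convex sets. Hence the approximation survives only for scalar responses. For every admissible marginal law, the lower bounds are attained by a strictly stationary, pairwise independent process. For bounded responses we also find the minimax rate, under 2-strong mixing, for estimating the conditional distribution uniformly over half-spaces, balls or convex sets.

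*Keywords:* Bahadur-Kiefer approximation, conditional empirical process, convex set, minimax lower bound, minimum volume ellipsoid, pairwise independence, 2-strong mixing.

## 1 Introduction

Empirical process theory is usually extended to dependent data through mixing conditions that separate the whole past from the whole future; see Andrews and Pollard (1994), Doukhan, Massart and Rio (1995), and Dedecker et al. (2026). Kernel estimation needs much less. Its mean squared error involves only pairs of observations, and the usual rates hold under *2-strong mixing*, which restricts the dependence between two single observations (Bosq 1996). Set-indexed conditional empirical processes belong to both subjects, so it is natural to ask which kind of condition they need.

Let $\{(X_t,Y_t)\}$ be strictly stationary with values in $\mathbf R^d\times\mathbf R^k$. Fix $x$, and let $F=F(\cdot|x)$ be the law of $Y_t$ given $X_t=x$, with density $g$. For a kernel $K$ and a bandwidth $h$, put $N=nh^d$ and

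$$\widehat F(C)=\sum_{t=1}^n K_t\,1_C(Y_t)\Big/\sum_{t=1}^nK_t,\qquad K_t=K\Big(\frac{X_t-x}{h}\Big).$$

Suppose that the level set $\Gamma=\{g\ge\lambda\}$ belongs to a class $\mathcal C$. It is then a minimum volume (MV) set at level $\alpha=F(\Gamma)$. Writing $|C|$ for Lebesgue measure, we estimate its volume $\mu=|\Gamma|$ by

$$\widehat\mu=\inf\{|C|:C\in\mathcal C,\ \widehat F(C)\ge\alpha\}.$$

This is a generalized quantile in the sense of Einmahl and Mason (1992). Its *Bahadur-Kiefer remainder* is

$$R_n=(\widehat F-F)(\Gamma)+\lambda(\widehat\mu-\mu).\tag{1.1}$$

When $R_n=o_P(N^{-1/2})$, inference on $\mu$ reduces to inference on the mass of one fixed set.

For independent data without covariates, such remainders were bounded by Polonik (1997). The cube-root behaviour of the sets themselves was studied by Kim and Pollard (1990) and Davies (1992), and for dependent data by Seo and Otsu (2018). Polonik and Yao (2002) treated the conditional problem. Their Theorem 2.1 gives uniform consistency of $\widehat F$ under 2-strong mixing, with no rate. Their rates require exponential strong mixing. For balls and ellipsoids in any dimension, their Corollary 3.2 gives $R_n=O_P(N^{-2/3+\varepsilon})$ at the bandwidth specified there.

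We find exactly how far these results extend to 2-strong mixing. Under the conditions of §3, the worst-case order of $R_n$ is as follows.

| Class $\mathcal C$ | Exact order of $R_n$ |
|---|---|
| intervals, $k=1$ | $N^{-2/3}(\log N)^{4/3}$ |
| balls or ellipsoids, $k\ge2$ | $N^{-2/(k+2)}$ |
| convex sets, $k\ge2$ | $N^{-4/(3k+3)}$ |

For intervals, mixing in pairs is therefore enough. For discs in the plane the approximation already fails, and for balls in $\mathbf R^3$ the volume need not be $\sqrt N$-consistent. In the examples any two observations are independent, the covariates are i.i.d., and the marginal law is prescribed in advance.

It is known that pairwise independence does not imply the central limit theorem (Janson 1988, Bradley 1989). The failure here has a different cause: in the examples of §3, the finite-dimensional distributions of $\sqrt N(\widehat F-F)$ behave as for i.i.d. data. Positive results for boxes under higher-order independence are given by Suzuki (2026).

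The construction closest to ours is due to Narayanan (2018). He obtained a pairwise independent random walk with expected maximum of order $\sqrt n\log n$ by planting a randomly shifted bias and cancelling its correlations in a mixture. We use the same scheme, and our one-dimensional logarithm is the analogue of his. The polynomial losses come from planting oscillations along random hyperplanes and fitting them into thin layers around $\partial\Gamma$. The matching upper bounds use the geometry of the sets in place of metric entropy.

In §2 we give the uniform rates for $\widehat F$ and a minimax theorem. The results on MV-sets are in §3, and §4 discusses the exponents and the remaining questions. The proofs are in §5.

## 2 The conditional empirical process under 2-strong mixing

Let $f$ be the density of $X_t$ and $g(\cdot|u)$ that of $F(\cdot|u)$. Let $U$ be a fixed neighbourhood of $x$. Throughout, $h\to0$ and $N\to\infty$. Convex sets are closed, and outer probability is used where needed. The letters $c,c'$ denote positive constants that may change from line to line. The 2-strong mixing coefficients are

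$$\alpha_2(q)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(X_0,Y_0),\ B\in\sigma(X_q,Y_q)\}.$$

They vanish for all $q\ge1$ if the process is pairwise independent. We use the following conditions.

(A1) $K$ is a bounded symmetric probability density with compact support, bounded away from zero near the origin.

(A2) $Y_t$ lies in a fixed cube $S$. The functions $f$ and $g(y|u)$ are bounded, and $f(x)>0$. On $U$, the partial derivatives up to order two of $f$ and of $F(C|\cdot)$ are bounded, uniformly over convex $C$.

(B1) $\alpha_2(q)=O(q^{-2})$. For some $q_0$, the densities of $(X_0,X_q)$, $q\ge q_0$, exist and are uniformly bounded.

For an integer $\sigma\ge0$ define

$$r_\sigma(s)=\begin{cases}s^{-1/2}\log s,&k=1,\\ s^{-(\sigma+1)/(k+1+2\sigma)},&k\ge2,\end{cases}\qquad r=r_0 .$$

In both theorems of this section, $\mathcal C$ is any class of convex sets that contains all half-spaces or all balls, and $\|\cdot\|_{\mathcal C}$ is the supremum norm over $\mathcal C$.

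**Theorem 2.1 (Uniform rate)**

(i) *Under* (A1), (A2) *and* (B1), $\ \|\widehat F-F\|_{\mathcal C}=O_P(r(N)+h^2)$.

(ii) *Assume* (A1), *and let $h\asymp n^{-a}$ with $1/(d+4)\le a<1/d$. Take any marginal law satisfying* (A2) *for which $g(y|u)$ is bounded away from zero near some point $(y_0,x)$. There is a strictly stationary, pairwise independent process with this marginal law and with i.i.d. $X_t$ such that, for some $c>0$,*

$$\liminf_{n\to\infty}P\big(\|\widehat F-F\|_{\mathcal C}\ge c\,r(N)\big)>0.$$

Smoothing in $y$ reduces this loss, but no estimator removes it. Fix $S$, $U$ and $q_0$. Let $\mathcal P_\sigma(\Lambda)$ consist of the strictly stationary processes that satisfy (A2) and (B1) with all bounds at most $\Lambda$ and with $f(x)\ge1/\Lambda$. We also require that each $g(\cdot|u)$, as a function on $\mathbf R^k$, has partial derivatives up to order $\sigma$ bounded by $\Lambda$.

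**Theorem 2.2 (Minimax rate)** *Let $\Lambda$ be sufficiently large, and put*

$$\varepsilon_n=\Big(\frac{\log^2n}{n}\Big)^{2/(d+4)}\ \text{ if }k=1,\qquad \varepsilon_n=n^{-2/\{d+4+2(k-1)/(\sigma+1)\}}\ \text{ if }k\ge2 .$$

(i) *Some estimator $\widetilde F$ satisfies $\|\widetilde F-F\|_{\mathcal C}=O_P(\varepsilon_n)$ uniformly over $\mathcal P_\sigma(\Lambda)$.*

(ii) *For some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\widetilde F}\ \sup_{P\in\mathcal P_\sigma(\Lambda)}P\big(\|\widetilde F-F\|_{\mathcal C}\ge c\,\varepsilon_n\big)>0 .$$

*This remains true if the supremum is restricted to pairwise independent processes.*

**Remark 2.3** (a) Polonik and Yao (2002) work with $\sigma=2$. Under exponential strong mixing, their Remark 2.4(c1) gives the rate $n^{-2/(d+4)}$ for balls. By Theorem 2.2, no estimator attains this rate uniformly under 2-strong mixing, for any $k$ and any finite $\sigma$.

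(b) Metric entropy does not determine these rates. For $k\ge2$, half-spaces have polynomial bracketing numbers and convex sets have exponential ones, yet their rates are the same.

## 3 Bahadur-Kiefer-type approximations and their limits

For MV-sets we need three further conditions.

(A3) On $U$, the partial derivatives up to order two of $g(y|\cdot)$ are bounded uniformly in $y$.

(A4) For some $\lambda>0$, the set $\Gamma=\{g\ge\lambda\}$ is a nondegenerate ellipsoid, and for all $y$,

$$c'\min\{1,\operatorname{dist}(y,\partial\Gamma)\}\le|g(y)-\lambda|\le c\operatorname{dist}(y,\partial\Gamma).$$

(B2) $\alpha_2(q)$ decreases exponentially. For some $q_0$, the densities of $(X_0,Y_0,X_q)$, $q\ge q_0$, exist and are uniformly bounded.

Condition (B2) implies (B1), and (A4) implies $0<\alpha<1$. In the *ellipsoidal case*, $\mathcal C$ is any class of ellipsoids containing all translates of dilates of $\Gamma$. This covers the intervals when $k=1$, and the balls when $\Gamma$ is a ball. In the *convex case*, $k\ge2$ and $\mathcal C$ is the class of all compact convex sets. Put

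$$\rho_N=\begin{cases}N^{-2/3}(\log N)^{4/3},&k=1,\\ N^{-2/(k+2)},&k\ge2,\text{ ellipsoidal case},\\ N^{-4/(3k+3)},&\text{convex case}.\end{cases}$$

**Theorem 3.1 (Exact order of the remainder)** *Assume* (A1), *and let $h\asymp n^{-a}$ with $0<a<1/d$.*

(i) *If* (A2)–(A4) *and* (B2) *hold and $h^4=o(\rho_N)$, then $R_n=O_P(\rho_N)$. Any empirical MV-set $\widehat M$ satisfies $|\widehat M\,\Delta\,\Gamma|=O_P(\rho_N^{1/2})$.*

(ii) *Let $a\ge1/(d+4)$, so that $h^4=o(\rho_N)$. For every marginal law satisfying* (A2)–(A4) *there is a strictly stationary, pairwise independent process with this marginal law and with i.i.d. $X_t$ such that, for some $c>0$,*

$$\liminf_{n\to\infty}P(R_n\le-c\rho_N)>0 .$$

*This process can be coupled with an i.i.d. process having the same marginal law, whose estimator $\widehat F^0$ satisfies $\widehat F(C)-\widehat F^0(C)=o_P(N^{-1/2})$ for every fixed Borel set $C$.*

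For $a\ge1/(d+4)$ we have $(\widehat F-F)(\Gamma)=O_P(N^{-1/2})$. Comparing $\rho_N$ with $N^{-1/2}$ gives the following.

**Corollary 3.2** *Assume* (A1)–(A4) *and* (B2), *and let $h\asymp n^{-a}$ with $1/(d+4)\le a<1/d$.*

(i) *For intervals, $\sqrt N R_n\to0$ in probability.*

(ii) *In the ellipsoidal case with $k=2$, $\sqrt N(\widehat\mu-\mu)$ is bounded in probability, but $\sqrt NR_n$ need not tend to zero.*

(iii) *In the ellipsoidal case with $k\ge3$, and in the convex case, $\sqrt N(\widehat\mu-\mu)$ need not be bounded in probability.*

**Remark 3.3** (a) Take $X_t$ independent of $Y_t$, both with smooth compactly supported densities, and let $\Gamma$ be a ball satisfying (A4). Let $\mathcal C$ be the balls and $h=n^{-1/(d+3)}$. The process in Theorem 3.1(ii) then meets every hypothesis of Corollary 3.2 of Polonik and Yao (2002), with "2-strong" in place of "strong". Its conclusion fails for every $k\ge2$.

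(b) For convex sets, that corollary gives $O_P(N^{-2/(3k-1)})$ at $h\asymp n^{-1/(d+3k-1)}$. Theorem 3.1(i) applies at this bandwidth, and $4/(3k+3)>2/(3k-1)$ for $k\ge2$. Under our conditions on the densities and on $\Gamma$, we thus obtain a faster rate from a weaker mixing assumption.

## 4 Discussion

The exponents have an informal explanation. Pairwise independence of $s$ points fixes the variance of each empirical Fourier coefficient at about $1/s$, but says little about how the coefficients align. An oscillation of unit height and width $1/M$ along a random hyperplane has energy $1/M$, spread on average over $M^k$ frequencies. It can therefore be hidden when $M^{k+1}\asymp s$. It then changes the mass of a half-space by $1/M=s^{-1/(k+1)}$.

Moving $\partial\Gamma$ by $\delta$ costs $\delta^2$ in volume. In a layer of width $\delta$, suitable coordinates turn a family of balls into half-spaces, so the gain is $\delta\,r(N\delta)$. A convex set can exploit a separate hyperplane in each of $\delta^{-(k-1)/2}$ caps, and gains $\delta\,r(N\delta^{(k+1)/2})$. Equating cost and gain gives $\delta^2\asymp\rho_N$ in each case.

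Three questions are not settled here. Theorem 3.1(ii) concerns the empirical volume $\widehat\mu$ and is not a bound for all estimators of $\mu$. We have not determined the worst-case remainder for ordinary conditional quantiles. Finally, our cancellation is specific to pairs, and we do not know the exponents for MV-sets when mixing is imposed on groups of a fixed larger size.

## 5 Appendix: Proofs

We identify sets with their indicators, and write

$$f_n=\frac1N\sum_{t=1}^nK_t,\qquad \xi(\phi)=\frac1N\sum_{t=1}^n\{K_t\phi(Y_t)-EK_t\phi(Y_t)\},\qquad F_h(\phi)=\frac{EK_0\phi(Y_0)}{EK_0}.$$

Then

$$\widehat F-F_h=\{\xi-\xi(\mathbf R^k)F_h\}/f_n.\tag{5.1}$$

By Taylor expansion and the symmetry of $K$, $|F_h(C)-F(C)|\le ch^2$ for convex $C$. Under (A3), the densities of $F_h$ and $F$ differ by at most $ch^2$.

Lemmas 5.1 and 5.2 serve the upper bounds. Lemmas 5.3–5.5 construct the examples.

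**Lemma 5.1** *Assume* (A1) *and* (A2). *Let $|\phi|\le1_A$, and let $A_i$ be finitely many disjoint Borel subsets of $A$. Then $E\xi(\phi)^2$ and $\sum_iE\xi(A_i)^2$ are at most $c/N$ under* (B1). *They are at most $c(|A|+N^{-1})/N$ under* (B2) *with $h\asymp n^{-a}$.*

**Proof:** We may assume $A\subset S$. Let $\gamma_q=|\operatorname{Cov}(K_0\phi(Y_0),K_q\phi(Y_q))|$, so that $E\xi(\phi)^2\le2nN^{-2}\sum_{q\ge0}\gamma_q$. Always $\gamma_q\le ch^d|A|$, and the covariance inequality for bounded variables gives $\gamma_q\le c\alpha_2(q)$.

Under (B1), $\gamma_q\le ch^{2d}$ for $q\ge q_0$. Splitting the sum at $q=h^{-d}$ gives $\sum\gamma_q\le ch^d$. Under (B2), $\gamma_q\le ch^{2d}|A|$ for $q\ge q_0$. Splitting at a large multiple of $\log n$ gives $\sum\gamma_q\le c(h^d|A|+n^{-1})$.

For the sum over $i$, take $\phi=\sum_i\pm1_{A_i}$ and average over independent signs, a device used by Rio (2017, Chapter 1). ∎

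In particular, $\xi(\mathbf R^k)=O_P(N^{-1/2})$ and $f_n\to f(x)$ in probability. We say that a set *cuts* a cube if the cube meets both the set and its complement.

**Lemma 5.2** *Let $\Phi:[0,1]^k\to\mathbf R^k$ be continuous and injective, with $|\Phi(Q)|\le cv|Q|$ for all cubes $Q$, where $v\ge2/N$. Let $\mathcal D$ be a class of Borel subsets of $[0,1]^k$, each cutting at most $c2^{j(k-1)}$ dyadic cubes of side $2^{-j}$ for every $j$. In the second case of Lemma 5.1, or in the first case with $v=1$, the variable $\sup_{D\in\mathcal D}|\xi(\Phi D)|$ has a measurable majorant with $L_2$-norm at most $c\,v\,r(Nv)$.*

**Proof:** Let $\Delta_j^2=\sum_Q\xi(\Phi Q)^2$, summed over the dyadic partition of side $2^{-j}$. By Lemma 5.1, $E\Delta_j^2\le cv/N$.

Split $D$ into its maximal dyadic cubes of side at least $2^{-J}$ and a remainder. A maximal cube of side $2^{-j}<1$ has a parent cut by $D$, so there are at most $c2^{j(k-1)}$ of them. The remainder lies in the union of the cut cubes of side $2^{-J}$. Since $K\ge0$, we have $|\xi(B)|\le|\xi(B')|+c|B'|$ whenever $B\subset B'$. The Cauchy-Schwarz inequality now gives

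$$|\xi(\Phi D)|\le c\sum_{j=0}^J2^{j(k-1)/2}\Delta_j+cv2^{-J}.$$

Take $2^J\asymp(Nv)^{1/(k+1)}$. For $k=1$ this is the classical Rademacher-Menshov argument. ∎

We turn to the examples. Write points of $\mathbf R^k$ as $(z,w)\in\mathbf R^{k-1}\times\mathbf R$, with $z$ absent if $k=1$. Fix a $C^\infty$ probability density $\chi$ that is supported on $Q_0=[-\frac1{4k},\frac1{4k}]^k$ and positive in its interior.

Given $\sigma$ and $s\ge1$, let $M=\lfloor s^{1/(k+1+2\sigma)}\rfloor$. For $\theta=(\beta,\tau)\in\Theta=[-1,1]^{k-1}\times[-\frac12,\frac12]$ put

$$H_\theta=\{w\le\tau+\langle\beta,z\rangle\},\qquad \psi_\theta(z,w)=s^{-1/2}\sum_{p=1}^Mp^{(k-1)/2}\sin2\pi\{p(\tau-w)+\langle[p\beta],z\rangle\},$$

where $[p\beta]$ is a nearest integer vector to $p\beta$. Let

$$\zeta_\theta=\chi\cdot\Big(\psi_\theta-\int\chi\psi_\theta\Big)\Big/\|\chi\|_\infty .$$

Call $\theta$ *central* if $|\tau|\le1/(8k)$.

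**Lemma 5.3** *For all large $s$ and all $\theta$ we have $|\psi_\theta|\le1$, $|\zeta_\theta|\le\chi$ and $\int\zeta_\theta=0$. The derivatives of $\zeta_\theta$ up to order $\sigma$ are bounded by $c$. Moreover,*

$$\Big|\int_C\zeta_\theta\Big|\le c\,r_\sigma(s)\ \text{ for convex }C,\qquad \int_{H_\theta}\zeta_\theta\ge c'r_\sigma(s)\ \text{ for central }\theta.$$

**Proof:** The pointwise bounds follow from $s^{-1/2}\sum_{p\le M}p^{(k-1)/2+\sigma}\le1$ and $\|\chi\|_\infty\ge2$. Two integrations by parts give, uniformly in $z$, $w_0$ and $\theta$,

$$\int_{-\infty}^{w_0}\chi\,\sin2\pi\{p(\tau-w)+\langle[p\beta],z\rangle\}\,dw=\frac{\chi(z,w_0)}{2\pi p}\cos2\pi\{p(\tau-w_0)+\langle[p\beta],z\rangle\}+O(p^{-2}).$$

We have $s^{-1/2}\sum_{p\le M}p^{(k-3)/2}\asymp r_\sigma(s)$ and $s^{-1/2}\sum_{p\le M}p^{(k-5)/2}=o(r_\sigma(s))$. Taking $w_0=\infty$ shows that $\int\chi\psi_\theta=o(r_\sigma(s))$. The upper bound follows because the sections of a convex set are intervals.

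At $w_0=\tau+\langle\beta,z\rangle$, the argument of the cosine is $2\pi\langle[p\beta]-p\beta,z\rangle$. Its modulus is at most $\pi/4$ on $Q_0$. For central $\theta$ we also have $\int\chi(z,\tau+\langle\beta,z\rangle)\,dz\ge c'$. This proves the lower bound. ∎

Call $\boldsymbol\theta=(\theta_i)_{i\in\mathbf Z_m}\in\Theta^m$ *good* if at least $m/(8k)$ of its components are central. Let $\mathsf Q_{\boldsymbol\theta}$ be the law on $\mathbf Z_m\times Q_0$ with density $\{\chi(y)+\zeta_{\theta_i}(y)\}/m$ at $(i,y)$.

**Lemma 5.4** *For every $m\ge1$ and all large $s$ there is a strictly stationary, pairwise independent sequence $(Z_l)_{l\in\mathbf Z}$ in $\mathbf Z_m\times Q_0$, with marginal density $\chi(y)/m$, such that*

$$\operatorname{Law}(Z_1,\dots,Z_{\lfloor ms/2\rfloor})\ \ge\ c'\int\mathsf Q_{\boldsymbol\theta}^{\otimes\lfloor ms/2\rfloor}\,\Pi(d\boldsymbol\theta).$$

*Here $\Pi$ is the uniform distribution on the good vectors, and $c'$ depends only on $k$.*

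**Proof:** We first work on the group $\mathbb G=\mathbf Z_m\times(\mathbf R/\mathbf Z)^k$ with its uniform probability. Denote its characters by $e_\gamma$, where $\gamma=(l,\omega)\in\mathbf Z_m\times\mathbf Z^k$. Let $L=\lceil3s^{1/k}\rceil$ and $n_0=mL^k$. Then $L\ge3M$ and $ms\le n_0\le4^kms$.

Say that an exchangeable block of $n_0$ points has *spectrum* $\kappa$ if any two of its points have joint density

$$1+\sum_{\gamma\ne0}\kappa(\gamma)e_\gamma(y-y'),\qquad y,y'\in\mathbb G .$$

We mix three kinds of blocks.

*(1) Planted block.* Draw $\theta_i$, $i\in\mathbf Z_m$, independently and uniformly from $\Theta$. Then draw the points independently with density $1+\psi_{\theta_i}(y)$ at $(i,y)$. Averaging over the offsets $\tau_i$ removes the linear terms and all products of different frequencies. The pair density at $(i,y),(i',y')$ is therefore

$$1+1_{\{i=i'\}}\frac1{2s}\sum_{p=1}^Mp^{k-1}E\cos2\pi\big\langle([p\beta],-p),\,y-y'\big\rangle .$$

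Each value of $[p\beta]$ has probability at most $p^{1-k}$, and $1_{\{i=i'\}}$ has Fourier coefficients $1/m$. Hence the spectrum satisfies $0\le\kappa_1\le1/(ms)$, and it vanishes unless $|\omega|_\infty\le M$.

*(2) Perturbed lattice* (cf. Gács and Szász 1975). List the $n_0$ points of the subgroup $\mathbb G_0=\mathbf Z_m\times(L^{-1}\mathbf Z/\mathbf Z)^k$ in random order, and add a common uniform shift. Then perturb their torus coordinates independently, using the product Fejér density with Fourier coefficients

$$J(\omega)=\prod_{i=1}^k\Big(1-\frac{|\omega_i|}{2M}\Big)_+ .$$

If $\gamma\ne0$ and $J(\omega)\ne0$, then $|\omega|_\infty<L$, so $e_\gamma$ sums to zero over $\mathbb G_0$. Its average over differences of distinct points of $\mathbb G_0$ is then $-1/(n_0-1)$. The spectrum is therefore $\kappa_2(\gamma)=-J(\omega)^2/(n_0-1)$.

*(3) Single wave.* For $\gamma\ne0$, draw $V$ uniformly from the unit circle. Then draw the points independently with density $1+\operatorname{Re}(Ve_\gamma)$. The pair density is $1+\frac12\operatorname{Re}e_\gamma(y-y')$.

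For $\gamma\neq0$ with $|\omega|_\infty\le M$ we have $-\kappa_2(\gamma)\ge16^{-k}/(ms)$. Hence $\kappa_3=-\kappa_2-16^{-k}\kappa_1$ is nonnegative. It is even in $\gamma$, and

$$\sum_{\gamma\neq0}\kappa_3(\gamma)\le\frac{m(4M)^k}{n_0-1}\le2(4/3)^k .$$

Mix block (1), block (2) and the blocks (3) with weights proportional to $16^{-k}$, $1$ and $2\kappa_3(\gamma)$. The spectra cancel, so the points are uniform and pairwise independent. The weight of block (1) is bounded below in terms of $k$.

Next identify the torus with $[-\frac12,\frac12)^k$. Independently for each point $(i,y)$, keep $y$ with probability $\chi(y)/\|\chi\|_\infty$, and otherwise replace it by a fresh draw from $\chi$. This preserves pairwise independence. It turns the density $1$ into $\chi$, and $1+\psi_\theta$ into $\chi+\zeta_\theta$.

Finally, concatenate independent blocks and shift the origin uniformly over one block length. The resulting sequence is stationary and pairwise independent. The indices $1,\dots,\lfloor ms/2\rfloor$ lie in one block with probability at least $1/2$. In a planted block the proportion of central components has mean $1/(4k)$, so $\boldsymbol\theta$ is good with probability at least $1/(8k)$. ∎

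To obtain one process that works for all large $n$, we let the distance from $X_t$ to $x$ select the scale. Assume (A1), let $h\asymp n^{-a}$, and fix a marginal law satisfying (A2). Put

$$A_j=\{u:2^{-j-1}<|u-x|\le2^{-j}\},\qquad N_j=2^{j(1/a-d)} .$$

Let $K$ be bounded away from zero on the ball of radius $c_K$. Define $j=j(n)$ by $2^{-j}\le c_Kh<2^{1-j}$, so that $N\asymp N_j$.

Suppose that for each large $j$ we are given maps $\Phi_{ji}:Q_0\to\mathbf R^k$, $i\in\mathbf Z_{m_j}$, and a number $v_j\in(0,1)$. Let $G_j$ be the average over $i$ of the images of the law $\chi$ under $\Phi_{ji}$. We require

$$v_jG_j\le F(\cdot|u)\ \ (u\in A_j),\qquad v_{j+1}\le v_j\le cv_{j+1},\qquad N_jv_j/m_j\to\infty.\tag{5.2}$$

**Lemma 5.5** *Under* (5.2) *there are a strictly stationary, pairwise independent process $(X_t,Y_t)$ and an i.i.d. process $(X_t,Y^0_t)$, both with the given marginal law. For each large $n$ there are also laws $P_{\boldsymbol\theta}$, indexed by the good $\boldsymbol\theta\in\Theta^{m_j}$, which leave the law of the second process unchanged and have the following properties.*

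(a) *If the events $E_n$ depend only on the times $1,\dots,n$, then $P(E_n)\ge c'\inf_{\boldsymbol\theta}P_{\boldsymbol\theta}(E_n)-o(1)$.*

(b) *Under $P_{\boldsymbol\theta}$, uniformly in $\boldsymbol\theta$ and in the choice of a nonrandom Borel set $C$,*

$$\widehat F(C)-\widehat F^0(C)=\eta(C)+O_P\big(\sqrt{v_j/N}\big),\qquad \eta(C)=\frac{\pi_n}{m_j}\sum_i\int_{\Phi_{ji}^{-1}(C)}\zeta_{\theta_i}.$$

*Here $\pi_n\asymp v_j$, and $\zeta$ is formed with $\sigma=0$ and $s=s_j\asymp N_jv_j/m_j$. The signed measure $\eta$ has density bounded by $\sup g(y|u)$. Under $P$ the same expansion holds with $\eta=0$.*

**Proof:** Generate i.i.d. triples $(X_t,J_t,Y_t^0)$ with $X_t\sim f$, as follows. Given $X_t=u\in A_j$ with $j$ large, set $J_t=j$ with probability $v_j$ and draw $Y^0_t$ from $G_j$. With the remaining probability set $J_t=0$ and draw $Y_t^0$ from $\{F(\cdot|u)-v_jG_j\}/(1-v_j)$. For all other $u$, set $J_t=0$ and draw $Y^0_t$ from $F(\cdot|u)$.

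For $j=j(n)$, the number of $t\in\{1,\dots,n\}$ with $J_t=j$ is binomial with mean at most $c_1N_jv_j$, for some constant $c_1$. Put $s_j=4c_1N_jv_j/m_j$. Take independent sequences $Z^{(j)}$ from Lemma 5.4, with parameters $m_j$ and $s_j$.

If $J_t=0$, let $Y_t=Y^0_t$. List the times with $J_t=j$ as $\dots<t_0\le0<t_1<\cdots$, and let $Y_{t_l}=\Phi_{ji}(y)$ when $Z^{(j)}_l=(i,y)$.

A time shift moves each $Z^{(j)}$ by an amount determined by the triples. As these sequences are stationary and independent of the triples, the process is stationary. Given all the triples, any two responses are independent, and the law of each depends only on its own triple. Hence the quadruples $(X_t,J_t,Y^0_t,Y_t)$ are pairwise independent. Also $(X_t,Y_t)$ has the same law as $(X_t,Y_t^0)$.

Define $P_{\boldsymbol\theta}$ by replacing the single sequence $Z^{(j(n))}$ by an i.i.d. sequence with law $\mathsf Q_{\boldsymbol\theta}$. With probability tending to one, at most $m_js_j/2$ of its terms are used at the times $1,\dots,n$. So (a) follows from Lemma 5.4.

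The quadruples remain pairwise independent under $P_{\boldsymbol\theta}$. Consider

$$f_n\cdot(\widehat F-\widehat F^0)(C)=N^{-1}\sum_{t=1}^nK_t\{1_C(Y_t)-1_C(Y^0_t)\}.$$

A summand vanishes unless $J_t\ne0$ and $|X_t-x|\le ch$, so the variance is at most $cv_j/N$. The mean is $\eta(C)Ef_n$, with $\pi_n=v_jE\{K_01_{A_j}(X_0)\}/EK_0\asymp v_j$. Under $P$ the mean is zero. Since $|\eta|\le v_jG_j$ and $Ef_n/f_n=1+O_P(N^{-1/2})$, part (b) follows. ∎

**Proof of Theorem 2.1:** A convex set cuts at most $c2^{j(k-1)}$ dyadic cubes of side $2^{-j}$. So (i) follows from (5.1) and Lemma 5.2, with $\Phi$ an affine map onto $S$.

For (ii), apply Lemma 5.5 with $m_j=1$, with $v_j$ a small constant, and with a fixed similarity that maps $Q_0$ into a small neighbourhood of $y_0$. By Lemma 5.3, the image $C$ of $H_\theta$ satisfies $\eta(C)\ge c'r(N)$. So does a sufficiently large ball approximating this half-space. Since $(\widehat F^0-F)(C)=O_P(N^{-1/2})=o_P(r(N))$, parts (b) and (a) of the lemma give the claim. ∎

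**Proof of Theorem 2.2:** Take $h=\varepsilon_n^{1/2}$, so that $h^2\asymp r_\sigma(N)$.

(i) Let $\kappa$ be a real Schwartz function whose Fourier transform equals one near the origin and is supported in the unit ball. Put $M=N^{1/(k+1+2\sigma)}$ and $\kappa_M(y)=M^k\kappa(My)$. Replace $C$ by $C\cap S$, and define

$$\widetilde F(C)=\int\widehat F(C+y)\kappa_M(y)\,dy=\widehat F(\phi_C),\qquad \phi_C=1_C*\kappa_M .$$

Translates of convex sets are convex, so $|F_h(\phi_C)-F(\phi_C)|\le ch^2$. Convexity also gives $|C\,\Delta\,(C+y)|\le c|y|$. The derivatives of order $\sigma$ of $y\mapsto F(C+y)$ are therefore Lipschitz. All moments of $\kappa$ of positive order vanish, so $|F(\phi_C)-F(C)|\le cM^{-\sigma-1}\le c\,r_\sigma(N)$.

Apply Plancherel's identity to $1_C-1_{C+y}$ and average over $|y|\le2^{-j}$. This shows that the squared modulus of the Fourier transform of $1_C$ has integral at most $c2^{-j}$ over $\{|\omega|\ge2^j\}$. Fourier inversion and the Cauchy-Schwarz inequality on dyadic shells give

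$$\sup_C|\xi(\phi_C)|\le c\sum_{1\le2^j\le2M}2^{-j/2}\Big(\int_{|\omega|\le2^j}\big|\xi(e^{2\pi i\langle\omega,\cdot\rangle})\big|^2d\omega\Big)^{1/2}.$$

By Lemma 5.1, the right side has mean at most $cN^{-1/2}\sum_j2^{j(k-1)/2}\le c\,r_\sigma(N)$. Now use (5.1). All constants are uniform over $\mathcal P_\sigma(\Lambda)$.

(ii) After rescaling, $S=Q_0$. Let the $X_t$ be i.i.d. with a fixed smooth bounded density that is positive at $x$. Take a smooth compactly supported function $\vartheta:\mathbf R^d\to[0,1]$ with $\vartheta(0)=1$, and mark time $t$ with probability $\vartheta((X_t-x)/h)$. At unmarked times draw $Y_t$ independently from $\chi$. At marked times use the successive terms of the sequence in Lemma 5.4, with $m=1$ and $s$ a large multiple of $N$.

As in Lemma 5.5, this defines a stationary, pairwise independent law $P$, here with $g(\cdot|u)=\chi$, and property (a) holds. Under $P_\theta$ the observations are i.i.d. with

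$$g(y|u)=\chi(y)+\vartheta\big((u-x)/h\big)\zeta_\theta(y).$$

By Lemma 5.3 and $h^2\asymp r_\sigma(s)$, all these laws lie in $\mathcal P_\sigma(\Lambda)$ for large $\Lambda$. Their conditional laws $F_0$ and $F_\theta$ at $x$ satisfy $\|F_\theta-F_0\|_{\mathcal C}\ge2c_2\varepsilon_n$ for central $\theta$ and some $c_2>0$.

Suppose an estimator has error below $c_2\varepsilon_n$ with probability at least $1/2$ under every $P_\theta$. Then the event $\{\|\widetilde F-F_0\|_{\mathcal C}\ge c_2\varepsilon_n\}$ has probability at least $1/2$ under every $P_\theta$. By (a), its probability under $P$ is at least $c'/2-o(1)$. ∎

**Proof of Theorem 3.1(i):** After an affine change of the response, $\Gamma$ is the unit ball. Put $\delta_N=\rho_N^{1/2}$ and

$$T=(\widehat F-F)(\Gamma),\qquad D(C)=(\widehat F-F)(C)-T,$$

$$\mathcal E(C)=\int_{C\Delta\Gamma}|g-\lambda|=\alpha-F(C)+\lambda(|C|-\mu).$$

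Then

$$R_n=\inf\{\mathcal E(C)-D(C)+\widehat F(C)-\alpha:\ C\in\mathcal C,\ \widehat F(C)\ge\alpha\}.\tag{5.3}$$

We shall show that

$$\sup_{C\in\mathcal C}\{|D(C)|-\mathcal E(C)/2\}=O_P(\rho_N).\tag{5.4}$$

*Step 1: (5.4) suffices.* It gives $R_n\ge-O_P(\rho_N)$ at once. For the other direction let $\Gamma_t=(1+t)\Gamma$. Since $\mathcal E(\Gamma_t)\le ct^2$, we have $V=\sup_{|t|\le\delta_N}|D(\Gamma_t)|=O_P(\rho_N)$.

Both $V$ and $T=O_P(N^{-1/2}+h^2)$ are $o_P(\delta_N)$. So with probability tending to one, some $|t|\le\delta_N$ satisfies $F(\Gamma_t)=\alpha-T+V$. For this $t$ we have $\widehat F(\Gamma_t)-\alpha=V+D(\Gamma_t)\ge0$, and (5.3) gives $R_n\le c\rho_N+V$.

By (5.3) and (5.4), $\mathcal E(\widehat M)\le2R_n+O_P(\rho_N)$. Condition (A4) gives $|C\Delta\Gamma|\le ct+c\,\mathcal E(C)/t$ for $0<t\le1$, and hence

$$|C\Delta\Gamma|\le c\{\mathcal E(C)^{1/2}+\mathcal E(C)\}.\tag{5.5}$$

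This yields the claim about $\widehat M$.

*Step 2: localization.* By (5.1) and (A3), uniformly in $C$,

$$D(C)=\{\xi(C)-\xi(\Gamma)\}/f_n+O_P(N^{-1/2}+h^2)\,|C\Delta\Gamma| .$$

By (5.5), the last term is at most $\mathcal E(C)/4+o_P(\rho_N)$ in modulus. It therefore suffices to prove, for each fixed $\varepsilon>0$, that

$$\sup_{C\in\mathcal C}\{|\xi(C)-\xi(\Gamma)|-\varepsilon\mathcal E(C)\}=O_P(\rho_N).\tag{5.6}$$

Lemma 5.2 gives $\sup_C|\xi(C)|=o_P(1)$. We may thus assume $\mathcal E(C)\le\varepsilon_0$, for any fixed $\varepsilon_0>0$. The symmetric difference metric and the Hausdorff metric define the same topology on convex bodies (Shephard and Webster 1965). So $C$ is as close to $\Gamma$ in Hausdorff distance as we wish.

Split $\mathbf R^k$ into the $2k$ cones over the faces of $[-1,1]^k$. It is enough to bound the contribution of one cone to (5.6). Let $I_0=[-1,1]^{k-1}$, and let $2I$ denote the concentric double of a cube $I$. Use the coordinates

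$$y=\Psi(z,w)=\frac{(z,1)}{w+|(z,1)|},\qquad z\in2I_0,\quad|w|\le\tfrac12 .$$

The cone corresponds to $z\in I_0$. The Jacobian is bounded above and below in modulus, and $\operatorname{dist}(y,\partial\Gamma)\asymp|w|$. The set $C$ becomes $\{w\ge\varphi(z)\}$, where

$$\varphi(z)=\|(z,1)\|_C-|(z,1)|$$

and $\|\cdot\|_C$ is the gauge of $C$. By (A4), $\int_{2I_0}\varphi^2\le c\,\mathcal E(C)$.

Let $I\subset I_0$ be a cube of side $\ell$. Suppose that on $I$ we have $|\varphi|\le b\le\frac12$ and that $\varphi$ has Lipschitz constant at most $b/\ell$. Rescale $I\times[-b,b]$ to the unit cube and apply Lemma 5.2. The contribution of $\{z\in I\}$ to $\xi(C)-\xi(\Gamma)$ is then bounded in modulus by a variable $W(I,b)$, not depending on $C$, with

$$\|W(I,b)\|_2\le c\,v\,r(Nv),\qquad v=b\ell^{k-1}.\tag{5.7}$$

The condition $Nv\ge2$ holds in every use below. We also use the inequality $W-t\le W^2/(4t)$ for $t>0$.

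*Step 3: ellipsoids.* An ellipsoid near $\Gamma$ can be written as $\{|y|^2+y^TBy+2\langle\beta,y\rangle\le1\}$, with $B$ symmetric and $(B,\beta)$ small. Its gauge is

$$\|y\|_C=\langle\beta,y\rangle+\{\langle\beta,y\rangle^2+|y|^2+y^TBy\}^{1/2}.$$

On the unit sphere this equals $1+\langle\beta,y\rangle+\frac12y^TBy+O(|B|^2+|\beta|^2)$. The part linear in $(B,\beta)$ vanishes identically only if $(B,\beta)=0$. Hence $|B|^2+|\beta|^2\le c\,\mathcal E(C)$. It follows that (5.7) applies with $I=I_0$ and any $b$ between $c\,\mathcal E(C)^{1/2}$ and $\frac12$.

Take the smallest such $b$ among $b_i=2^i\delta_N$, $i\ge0$. If $i\ge1$, then $\mathcal E(C)\ge c'b_i^2$. So the contribution of the cone, less $\varepsilon\mathcal E(C)$, is at most

$$W(I_0,b_0)+\frac c\varepsilon\sum_{i\ge1,\ b_i\le1/2}\frac{W(I_0,b_i)^2}{b_i^2}.$$

Its mean is at most $c\,\delta_Nr(N\delta_N)+c\varepsilon^{-1}r(N\delta_N)^2$. This is $O(\rho_N)$, because $r(N\delta_N)\asymp\delta_N$.

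*Step 4: convex sets.* For a convex function on $2I$, its supremum norm on $I$ and $\ell$ times its Lipschitz constant on $I$ are bounded by a constant times the mean of its modulus over $2I$ (Evans and Gariepy 1992, §6.3). Apply this to $\|(z,1)\|_C$ minus the tangent plane of $|(z,1)|$ at the centre of $I$. This convex function differs from $\varphi$ by $O(\ell^2)$, and the difference has gradient $O(\ell)$.

Call $I$ *flat* if the mean of $|\varphi|$ over $2I$ is at most $\ell^2$. By the estimate above, there is a constant $A=A(k)$ such that a flat cube contributes at most $W_I=W(I,A\ell^2)$, provided $A\ell^2\le\frac12$.

Fix a dyadic $\ell_1$ with $A\ell_1^2\le\frac12$. If $\varepsilon_0$ is small, all dyadic cubes of side $\ell_1$ are flat. Choose a dyadic $\ell_0\asymp N^{-1/(3k+3)}$. Then $\ell_0^4\asymp\rho_N$, and (5.7) gives

$$\|W_I\|_2\le c\,\ell^kN^{-1/(k+1)}\le c\,\ell^k\ell_0^3\qquad(\ell_0\le\ell\le\ell_1).$$

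Starting from side $\ell_1$, subdivide a cube whenever its side exceeds $\ell_0$ and all its children are flat. This produces a partition of $I_0$ into flat cubes.

A final cube $I$ of side $\ell_I>\ell_0$ has a child that is not flat. So the mean of $|\varphi|$ over $2I$ is at least $c'\ell_I^2$. The Hardy-Littlewood maximal function of $\varphi1_{2I_0}$ is then at least $c'\ell_I^2$ throughout $I$. The $L_2$ maximal inequality gives

$$\sum_{I\text{ final},\ \ell_I>\ell_0}\ell_I^{k+3}\le c\int_{2I_0}\varphi^2\le c\,\mathcal E(C).$$

Hence the contribution of the cone, less $\varepsilon\mathcal E(C)$, is at most

$$\sum_{\ell_I=\ell_0}W_I+\frac c\varepsilon\sum_{\ell_0<\ell_I\le\ell_1}\frac{W_I^2}{\ell_I^{k+3}} .$$

Here we let the sums run over all dyadic cubes of the indicated sides, so that the bound does not depend on $C$. There are $O(\ell^{1-k})$ cubes of side $\ell$. The mean is therefore at most $c\ell_0^4+c\varepsilon^{-1}\sum_\ell\ell_0^6\ell^{-2}=O(\ell_0^4)$, the last sum being over dyadic $\ell>\ell_0$. This proves (5.6). ∎

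**Proof of Theorem 3.1(ii):** Again let $\Gamma$ be the unit ball. Fix a small $\varepsilon\in(0,1)$. Unless stated otherwise, the constants below do not depend on it. At scale $j$ put $\delta=\varepsilon\rho_{N_j}^{1/2}$ and $v_j=c_0\delta$.

In each case we choose the maps so that $G_j$ has density at most $c/\delta$ and is supported within $c\delta$ of $\partial\Gamma$. We take $m_j=1$ in the ellipsoidal case and $m_j\asymp\delta^{-(k-1)/2}$ in the convex case. By (A3) and (A4), (5.2) then holds for small $c_0$ and large $j$. In the two cases, $s_j\asymp N\delta$ and $s_j\asymp N\delta^{(k+1)/2}$ respectively. In both, for large $n$,

$$\pi_n\,r(s_j)\ge c'\varepsilon\rho_N,\qquad \delta^2\le c\varepsilon^2\rho_N,\qquad\sqrt{\delta/N}=o(\rho_N).\tag{5.8}$$

Take the process of Lemma 5.5, and let $T^0=(\widehat F^0-F)(\Gamma)$. Under $P$, part (b) gives the asserted coupling and $T-T^0=o_P(\rho_N)$. By part (a), it suffices to show that, for some $c_\varepsilon>0$, the event

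$$T^0+\lambda(\widehat\mu-\mu)\le-c_\varepsilon\rho_N\tag{5.9}$$

has $P_{\boldsymbol\theta}$-probability bounded away from zero, uniformly over good $\boldsymbol\theta$.

For a nonrandom set $C$ with $|C\Delta\Gamma|\le c\delta$, Chebyshev's inequality and (5.1) give $(\widehat F^0-F)(C)-T^0=O_P(\sqrt{\delta/N})$. Hence, under $P_{\boldsymbol\theta}$,

$$\widehat F(C)=F(C)+T^0+\eta(C)+o_P(\rho_N).\tag{5.10}$$

*Intervals.* Let $\Phi_j(w)=1+\delta w$ and $C_t=[-1+t,\,1+\delta\tau]$ for $|t|\le c\delta$. The number $\eta(C_t)=\eta_0$ does not depend on $t$. By Lemma 5.3 and (5.8), $\eta_0\ge c'\varepsilon\rho_N$ and $\eta_0=o(\delta)$.

The measures $\widehat F$ and $\widehat F^0$ agree near $-1$. The oscillation of $\widehat F^0-F$ over intervals within $c\delta$ of $-1$ is $O_P(\sqrt{\delta/N})$. This follows from the maximal inequality for VC classes of functions of i.i.d. variables (van der Vaart and Wellner 1996, Theorem 2.14.1), with envelope $K_t1\{|Y_t^0+1|\le c\delta\}$. So (5.10) holds uniformly in $t$.

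With probability tending to one, we can choose $t$ with $F(C_t)=\alpha-T^0-\eta_0/2$, and then $\widehat F(C_t)\ge\alpha$. Moreover,

$$T^0+\lambda(|C_t|-\mu)=\mathcal E(C_t)-\eta_0/2\le(c\varepsilon^2-c'\varepsilon)\rho_N .$$

For small $\varepsilon$ this gives (5.9).

For $k\ge2$ we first construct a set $C_{\boldsymbol\theta}\in\mathcal C$ with

$$(1-c\delta)\Gamma\subset C_{\boldsymbol\theta}\subset(1+c\delta)\Gamma,\qquad\big||C_{\boldsymbol\theta}|-\mu\big|\le c\delta^2,\qquad\eta(C_{\boldsymbol\theta})\ge c'\varepsilon\rho_N.\tag{5.11}$$

*Balls.* Write $y=(y',y_k)$. The map

$$y\mapsto\Big(\frac{y'}{y_k},\ \frac{|y|^2-1}{\delta y_k}\Big)$$

is a diffeomorphism from $\{y_k>0\}$ onto $\mathbf R^k$. Let $\Phi_j$ be its inverse, restricted to $Q_0$. Its Jacobian is of order $\delta$, and its image lies within $c\delta$ of $\partial\Gamma$. The set

$$C_\theta=\{y:|y|^2-1\le\delta(\langle\beta,y'\rangle+\tau y_k)\}$$

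is a ball with centre $\delta(\beta,\tau)/2$ and radius $1+O(\delta^2)$. Since $\Phi_j^{-1}(C_\theta)=H_\theta\cap Q_0$, Lemma 5.3 and (5.8) give (5.11).

*Convex sets.* We use disjoint caps, as in the entropy lower bound of Dudley (1974). For a large constant $A$, choose $m_j\asymp\delta^{-(k-1)/2}$ unit vectors $\mathbf n_i$ with last coordinate at least $0.9$ and mutual distances at least $A\sqrt\delta$. Let $O_i:\mathbf R^{k-1}\to\mathbf n_i^\perp$ be linear isometries, and put

$$\Phi_{ji}(z,w)=(1+\delta w)\mathbf n_i+\sqrt\delta\,O_iz .$$

On the box $B_i=\Phi_{ji}(Q_0)$ we have $\big||y|^2-1\big|\le\delta$ and $|y-\mathbf n_i|\le\sqrt\delta$. The boxes are therefore disjoint, and $G_j$ has density at most $c/\delta$. The half-space

$$H_i=\{y:\langle y,\mathbf n_i\rangle\le1+\delta\tau_i+\sqrt\delta\,\langle O_i\beta_i,y\rangle\}$$

satisfies $\Phi_{ji}^{-1}(H_i)=H_{\theta_i}\cap Q_0$.

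Write $t=|y-\mathbf n_i|$. Then $2\langle y,\mathbf n_i\rangle=|y|^2+1-t^2$ and $|\langle O_i\beta_i,y\rangle|\le\sqrt k\,t$. So $y\in H_i$ whenever

$$|y|^2-1\le t^2-2\sqrt{k\delta}\,t-\delta .$$

For large $A$ and small $\delta$, it follows that $H_i$ contains every other box, the ball $(1-(k+1)\delta)\Gamma$, and the half $\{y_k\le0\}$ of the ball $E_1=(1+(k+1)\delta)\Gamma$.

Let $H$ be the intersection of the $H_i$ with central $\theta_i$. The last two inclusions give $|H\cap E_1|\ge\mu$. The ball $E_0=\Gamma+(0,\dots,0,2\delta)$ satisfies $|H\cap E_0|\le\mu$. Both balls contain all the boxes, and so does each ball $(1-u)E_0+uE_1$, $0\le u\le1$.

By continuity, one of these balls meets $H$ in a convex set $C_{\boldsymbol\theta}$ of volume exactly $\mu$. The preimage $\Phi_{ji}^{-1}(C_{\boldsymbol\theta})$ is $H_{\theta_i}\cap Q_0$ for central $\theta_i$. Otherwise it is $Q_0$, over which $\zeta_{\theta_i}$ integrates to zero. As $\boldsymbol\theta$ is good, Lemma 5.3 and (5.8) give (5.11).

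*Conclusion for $k\ge2$.* By (5.11) and (A4), $\mathcal E(C_{\boldsymbol\theta})\le c\delta^2$, and hence $F(C_{\boldsymbol\theta})\ge\alpha-c\delta^2$. Let $C=(1-\varepsilon^{3/2}\rho_N)C_{\boldsymbol\theta}$, which belongs to $\mathcal C$. Since $F$ and $\eta$ have bounded densities, for small $\varepsilon$ we obtain

$$F(C)+\eta(C)\ge\alpha+c'\varepsilon\rho_N,\qquad|C|\le\mu-c'\varepsilon^{3/2}\rho_N .$$

By Lindeberg's theorem, $\sqrt N(\widehat F^0-F_h)(\Gamma)$ is asymptotically normal with variance $\alpha(1-\alpha)\int K^2/f(x)>0$. The bias $\sqrt N(F_h-F)(\Gamma)$ is bounded, and $\rho_N\ge N^{-1/2}$. So the event $\{|T^0|\le\varepsilon^2\rho_N\}$ has probability bounded away from zero, and this probability does not depend on $\boldsymbol\theta$.

On this event, outside a set of vanishing probability, (5.10) gives $\widehat F(C)\ge\alpha$. Then

$$T^0+\lambda(\widehat\mu-\mu)\le(\varepsilon^2-c'\varepsilon^{3/2})\rho_N,$$

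which is (5.9) for small $\varepsilon$. ∎

## References

Andrews, D.W.K. and Pollard, D. (1994). An introduction to functional central limit theorems for dependent stochastic processes. *Internat. Statist. Rev.* **62** 119-132.

Bosq, D. (1996). *Nonparametric Statistics for Stochastic Processes.* Springer, New York.

Bradley, R.C. (1989). A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails. *Probab. Theory Related Fields* **81** 1-10.

Davies, L. (1992). The asymptotics of Rousseeuw's minimum volume ellipsoid estimator. *Ann. Statist.* **20** 1828-1843.

Dedecker, J., Kroll, M., Merlevède, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **31** 393-427.

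Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227-236.

Einmahl, J.H.J. and Mason, D.M. (1992). Generalized quantile processes. *Ann. Statist.* **20** 1062-1078.

Evans, L.C. and Gariepy, R.F. (1992). *Measure Theory and Fine Properties of Functions.* CRC Press, Boca Raton.

Gács, P. and Szász, D. (1975). On a problem of Cox concerning point processes in $R^k$ of "controlled variability". *Ann. Probab.* **3** 597-607.

Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* **23** 439-448.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191-219.

Narayanan, S. (2018). Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910.

Polonik, W. (1997). Minimum volume sets and generalized quantile processes. *Stochastic Process. Appl.* **69** 1-24.

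Polonik, W. and Yao, Q. (2002). Set-indexed conditional empirical and quantile processes based on dependent data. *J. Multivariate Anal.* **80** 234-255.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

Seo, M.H. and Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. *Ann. Statist.* **46** 344-369.

Shephard, G.C. and Webster, R.J. (1965). Metrics for sets of convex bodies. *Mathematika* **12** 73-88.

Suzuki, K. (2026). Bounded independence for the inverse star discrepancy. arXiv:2608.15865.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
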